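\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Opt}{\mathcal{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\swdiff}{\mathrm{SWDIFF}}
\newcommand{\fair}{\mathrm{FAIR}}
\newcommand{\loss}{\mathrm{LOSS}}
\newcommand{\harm}{\mathrm{HARM}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\Mech}{\mathtt{DPGuard}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{How Many Agents Must Pay for Privacy in Facility Location?}
\author{Claude}
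\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a public facility is placed by a differentially private (DP) mechanism instead of at the welfare optimum, some agents must travel farther. Fish, Gonczarowski, Tang, and Vadhan showed that the largest such loss cannot be kept small on all datasets, and responded by restricting the data. We keep all datasets and ask whether a planner can compensate by building more. If the private mechanism opens $k$ facilities, how many of the $n$ agents must still be worse off than under the single optimal facility?

We answer this question in Euclidean space for every fixed $k$ and dimension $d$, ignoring losses below an inverse-polynomial tolerance. For $d\ge2$, three facilities leave a constant fraction of the agents harmed. With $d+2$ facilities, only $\Theta(\ln(\eps n)/\eps)$ agents are harmed. In between, the optimal number is $(\eps n)^{2/(3\gamma(k-2)-1)}/\eps$ up to logarithmic factors, where $\gamma(j)$ is the largest product of positive integers that sum to $j$. The exponents are thus $2/5,\,1/4,\,2/11,\,2/17,\dots$, and they decay like $3^{-k/3}$. The mechanism that attains these bounds also has social welfare at least that of the non-private optimal facility, up to the same tolerance per agent.
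\end{abstract}

\section{Introduction}

In \emph{facility location}, a planner chooses a site that keeps the total travel distance of a population small. The best site depends on where individuals live, so a planner who must respect differential privacy~\cite{DMNS} cannot choose it exactly. Fish, Gonczarowski, Tang, and Vadhan~\cite{FGTV} proposed to study how the resulting cost is divided. Their central object is the \emph{loss vector}, which records how much farther each agent travels under the private mechanism than under the optimal one. They call its sum $\swdiff$ and its largest entry $\fair$. On an interval, they show that no DP mechanism controls $\fair$ on every dataset, while one mechanism is nearly optimal for both quantities on roughly single-peaked data.

The loss vector has a third natural statistic: the \emph{number} of its positive entries. This is the number of people with a reason to object to the privacy requirement. With one facility it is large even on well-behaved data, since any move away from the median hurts half of the population. A planner who wants privacy to be nearly unopposed must therefore spend something, and the obvious thing to spend is additional facilities.

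On a line, one additional facility works very well. If two facilities are placed slightly below and slightly above the median, only the few agents between them can lose. In higher dimensions, the harmed agents fill the Voronoi cell of the hidden optimum, and this cell is unbounded unless the facilities surround the optimum. One might guess that $d+1$ facilities suffice and that fewer are of little use. Both guesses are wrong.

We write $\harm_\alpha$ for the number of agents who lose more than an $\alpha$ fraction of the diameter of the space. Our contributions are as follows.
\begin{enumerate}
\item \textbf{Impossibility with three facilities:} In dimension $d\ge 2$, every DP mechanism with at most three facilities harms $\Omega(n)$ agents on some dataset.
\item \textbf{Privacy, welfare, and few harmed agents on all datasets:} With four or more facilities, we give a DP mechanism that harms sublinearly many agents and loses no welfare beyond the tolerance. The dependence on $n$ becomes logarithmic with $d+2$ facilities. It is polylogarithmic with $O(\log\log n)$ facilities in any dimension.
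\item \textbf{The exact exponent for every number of facilities:} We prove lower bounds that match up to logarithmic factors for all fixed $k$ and $d$; see Table~\ref{tab:main}. In particular, for $d\geq 2$, the threshold $d+2$ cannot be lowered.
\end{enumerate}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c||c|c|}
\hline
\textbf{Regime} & $d=1$ & $d\ge2$ & \textbf{Lower bound} & \textbf{Upper bound}\\
\hline\hline
Scarce & $k=1$ & $k\le3$ & $\Omega(n)$ & $n$\\
\hline
Intermediate & -- & $4\le k\le d+1$ & $\Omega\left(\frac{N^\theta}{\eps\ln N}\right)$ & $O\left(\frac{N^\theta(\ln N)^{1-\theta}}{\eps}\right)$\\
\hline
Ample & $k\ge2$ & $k\ge d+2$ & $\Omega\left(\frac{\ln N}{\eps}\right)$ & $O\left(\frac{\ln N}{\eps}\right)$\\
\hline
\end{tabular}
\caption{Worst-case expected $\harm_\alpha$ of the best $\eps$-DP mechanism with $k$ facilities in $\R^d$, for fixed $k$ and $d$. Here $N=\eps n$, the tolerance is $\alpha=N^{-c}$ for a constant $c\ge3$, and $\theta=2/(3\gamma(k-2)-1)$. For $k=4,5,6,7,8$ this gives $\theta=\frac25,\frac14,\frac2{11},\frac2{17},\frac1{13}$.}
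\label{tab:main}
\end{table}

\subsection{Related Work}

\paragraph{DP Facility Location and Geometric Medians.}
Gupta, Ligett, McSherry, Roth, and Talwar~\cite{GLMRT} studied private $k$-median and facility location in general metrics. In Euclidean space the optimal single facility is the geometric median, for which Haghifam, Steinke, and Ullman~\cite{HSU} and Kumar, Liu, Tian, and Yang~\cite{KLTY} give private algorithms whose error adapts to the scale of the data. These guarantees concern total cost or distance to the optimum, and they do not limit how many agents lose. Our analysis looks at all medians obtainable by changing a few agents. That set also appears in~\cite{HSU}, and El-Mhamdi, Farhadkhani, Guerraoui, and Hoang~\cite{EFGH} describe its one-agent version through subgradients, as we do.

\paragraph{Fairness under DP.}
The closest work is~\cite{FGTV}, from which we take the model and the loss vector. Earlier, Pujol et al.~\cite{Pujol} and Tran et al.~\cite{Tran} studied the unequal effects of noisy statistics on fund allocation. Pujol et al.\ suggest enlarging the budget so that recipients are unlikely to lose from the noise. Our question is a spatial analogue of that idea. Comparing a constrained mechanism that has extra resources with an unconstrained optimum is also in the spirit of Bulow and Klemperer~\cite{BK}. To our knowledge, the number of agents harmed by private facility location has not been studied.

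\paragraph{Voronoi Games and Stable Committees.}
One can protect agents against an unknown optimum by protecting them against \emph{every} rival site. This is the one-round discrete Voronoi game. In the plane, $k$ facilities can hold every rival to $O(n/k)$ agents, as shown by Banik, De Carufel, Maheshwari, and Smid~\cite{BDMS} and sharpened by de Berg and van Wordragen~\cite{BW}. Bounds of the same order hold for arbitrary rankings~\cite{JMW,CRW}. This approach cannot do better than order $n/k$, even without privacy, since a rival can occupy an unserved cluster among $k+1$ equal ones. We obtain sublinear bounds for constant $k$ because privacy only forces us to defend against sites that are medians of nearby datasets.

\section{Model and Preliminaries}

\subsection{Facility Location Framework}

\begin{definition}[Euclidean setting with $k$ facilities]
Let $V\subseteq\R^d$ be a closed ball of diameter $m$, and let $|\cdot|$ be the Euclidean norm.
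\begin{itemize}
\item A \emph{dataset} $D=(x_1,\dots,x_n)\in V^n$ lists the locations of the agents.
\item Let $f_D(z)=\sum_i|x_i-z|$. The set of its minimizers, the \emph{medians} of $D$, is denoted by $\Opt(D)$. It lies in $V$.
\item A \emph{mechanism} $\M$ maps $D$ to a random placement $Y\in V^k$. Agent $i$ then travels $\dist(x_i,Y)=\min_{y\in Y}|x_i-y|$.
\end{itemize}
\end{definition}

The subgradients of $f_D$ at $z$ are the sums $\sum_i u_i$, where $u_i=(z-x_i)/|z-x_i|$ if $x_i\neq z$, and $u_i$ is any vector of norm at most $1$ if $x_i=z$. We call $u_i$ the \emph{contribution} of agent $i$. A \emph{frame} is a choice of origin and axis. In a frame we write $x=(x_\parallel,x_\perp)\in\R\times\R^{d-1}$.

\subsection{Differential Privacy}

Let $d_{co}(D,D')$ be the number of agents that must be moved to turn the multiset $D$ into $D'$.

\begin{definition}[Differential privacy~\cite{DMNS}]
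A mechanism $\M$ is $\eps$-DP if $\Pr[\M(D)\in E]\le e^\eps\Pr[\M(D')\in E]$ for all events $E$ whenever $d_{co}(D,D')=1$.
\end{definition}

We assume $0<\eps\le1$ and write $N=\eps n$. We use two standard facts. By \emph{group privacy}, the inequality holds for arbitrary $D,D'$ with factor $e^{\eps d_{co}(D,D')}$. Also, if a score $s(D,Y)$ changes by at most $1$ when one agent moves, then sampling $Y$ from a fixed finite set with probability proportional to $\exp(\eps s(D,Y)/2)$ is $\eps$-DP. This is the \emph{exponential mechanism}~\cite{MT}.

\subsection{Utility-based metrics}

\begin{definition}[$\swdiff$ and $\harm$]
For $z\in\Opt(D)$, let $\loss(D,Y,z)_i=\dist(x_i,Y)-|x_i-z|$. For a tolerance $\alpha\ge0$, define
\[
\swdiff(D,Y)=\sum_i\loss(D,Y,z)_i,\qquad
\harm_\alpha(D,Y)=\max_{z\in\Opt(D)}\#\{i:\loss(D,Y,z)_i>\alpha m\}.
\]
\end{definition}

The first quantity does not depend on $z$. The maximum in the second makes our upper bounds hold for every tie-breaking rule, and all datasets in our lower bounds have a unique median. Some tolerance is unavoidable in a continuous space (Theorem~\ref{thm:packing}), but it enters our upper bounds only through $\ln(1/\alpha)$.

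\begin{definition}[The exponent]
Let $\gamma(j)$ be the largest product of positive integers with sum $j$, with $\gamma(0)=1$. With the regimes named as in Table~\ref{tab:main}, set
\[
\theta=\frac{2}{3\gamma(k-2)-1}\ \text{ in the intermediate regime},\qquad \theta=0\ \text{ in the ample regime}.
\]
\end{definition}

The sequence $\gamma$ begins $1,1,2,3,4,6,9,12,18$. It is classical that for $j\ge2$ the maximum is attained with parts in $\{2,3\}$, and that $\gamma(j+3)=3\gamma(j)$.

\section{Overview of results and proofs}

Our main result is the following. Later sections give high probability versions with explicit dependence on the parameters.

\begin{theorem}[The number of agents who pay for privacy]\label{thm:main}
Fix $k,d\geq 1$ and $c\ge3$, and let $\alpha=N^{-c}$. For all sufficiently large $N$, the quantity
\[
\inf_{\eps\text{-DP }\M}\ \sup_{D\in V^n}\ \E\big[\harm_\alpha(D,\M(D))\big]
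\]
satisfies the bounds in Table~\ref{tab:main}.
\end{theorem}

\begin{proof}[Proof sketch (see Sections~\ref{sec:impossible} and~\ref{sec:mechanism} for the full proof)]
Take $K\approx1/\eps$, and let $S$ be the set of medians of datasets within $K$ changes of $D$. Privacy essentially requires one placement that works against every point of $S$. Suppose we are willing to harm $hK$ agents.

The difficulty is that $S$ can be a thin curved needle with a cluster of $hK$ agents at each tip. Each tip then requires its own facility. If the needle has length $1$, it can bend sideways by about $\phi=h^{-1/2}$, and we show that this is the worst case. After two facilities are placed, the unprotected agents lie near the hyperplane perpendicular to the needle. For $s\geq h$, about $Ks$ of them can lie within distance $s$.

A regular simplex of $j$ facilities with radius $t$ in that hyperplane fails to protect roughly a fraction $(t/s+\phi/t)^{j-1}$ of the agents at distance $s$. We place a first simplex at radius $h$, a second at the distance where the first becomes inadequate, and so on. A simplex with $j$ vertices raises the ratio $t/\phi$ to the power $j$. This ratio starts at $h^{3/2}$, so $k-2$ facilities can bring it to $h^{3\gamma(k-2)/2}$. It must reach $N/\phi$, which gives $h=N^\theta$.

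The lower bound must handle arbitrary placements, in which a facility may cooperate with others at many scales. We add the facilities in order of distance and track how the Voronoi cell of the median narrows. The logarithms of its widths satisfy a linear program, whose value we bound by exactly $\gamma(k-2)$.
\end{proof}

\section{Geometry of nearby medians}\label{sec:geometry}

Fix a dataset $D$ and an integer $K\ge1$, and let
\[
S=\bigcup_{D':\,d_{co}(D,D')\le K}\Opt(D').
\]
This set is compact, because the pairs $(D',z)$ in question form a closed subset of $V^n\times V$. From here through Section~\ref{sec:upper}, all hidden constants are absolute.

We first show that few agents see two points of $S$ at a large angle. For $a\ne b$ and $x\notin\{a,b\}$, define
\[
\psi(x;a,b)=\frac{|x-a|+|x-b|}{|a-b|}\,(1-\cos\angle axb),
\]
and set $\psi(x;a,b)=0$ for $x\in\{a,b\}$. The fraction is at least $1$, and $1-\cos\ge\frac12\sin^2$.

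\begin{lemma}[Angle budget]\label{lem:angle}
For distinct $a,b\in S$, we have $\sum_i\psi(x_i;a,b)\le4K$.
\end{lemma}

\begin{proof}
Moving an agent changes its contribution by at most $2$. Hence $f_D$ has subgradients $\sum_iu_i$ at $a$ and $\sum_iu_i'$ at $b$ of norm at most $2K$, and so $\sum_i\ip{u_i'-u_i}{b-a}\le4K|a-b|$. Every term is nonnegative by convexity. If $x_i\notin\{a,b\}$, then $b-a=|b-x_i|u_i'-|a-x_i|u_i$, and the $i$th term equals $|a-b|\,\psi(x_i;a,b)$.
\end{proof}

Next we enclose $S$ in a thin double cone whose tips will be our first two facilities. The region $U$ below contains the agents whom the tips may fail to protect.

\begin{lemma}[Enclosing $S$]\label{lem:spindle}
Suppose $S$ has more than one point, and let $0<\phi\le1/10$. There are a frame and $R>0$ such that:
\begin{enumerate}
\item[(i)] Every $z\in S$ satisfies $|z_\perp|\le\phi(R-|z_\parallel|)$.
\item[(ii)] Let $U=\{x:|x_\parallel|<R+2\phi|x_\perp|\}$. Let $\wt(x)=\min(\phi^2,R/|x_\perp|)$ for $x\in U$, with $R/0=\infty$, and $\wt(x)=0$ otherwise. Then $\sum_i\wt(x_i)=O(\sqrt d\,K)$.
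\end{enumerate}
\end{lemma}

\begin{proof}
Let $a,b\in S$ realize the diameter of $S$, and start in the frame where $a=(-R_0,0)$ and $b=(R_0,0)$. All $z\in S$ have $|z_\parallel|\le R_0$. Let $\delta=\max_{z\in S}|z_\perp|\le2R_0$. Computing the area of the triangle $axb$ in two ways gives
\begin{equation}\label{eq:sine}
\sin\angle axb=\frac{2R_0|x_\perp|}{|x-a|\,|x-b|}.
\end{equation}
If $|x_\perp|\ge\max(R_0,|x|/3)$, then $|x-a|$ and $|x-b|$ lie in $[|x_\perp|,4|x_\perp|]$. Therefore
\begin{equation}\label{eq:far}
|x_\perp|\ge\max(R_0,|x|/3)\quad\Longrightarrow\quad\psi(x;a,b)\ge\frac{R_0}{128|x_\perp|}.
\end{equation}

\emph{Case 1: $\delta\le\phi R_0$.} Let $z_\pm\in S$ maximize $\pm z_\parallel+|z_\perp|/\phi$, and write the maximum as $R_0+\ell_\pm$. Then $0\le\ell_\pm\le R_0$. Keep the axis, put $R=R_0+(\ell_++\ell_-)/2\le 2R_0$, and move the origin to the midpoint of $(R_0+\ell_+,0)$ and $(-R_0-\ell_-,0)$. This gives (i).

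We verify (ii) in the original coordinates, noting that $x_\perp$ is unchanged. By Lemma~\ref{lem:angle}, it suffices to show that every $x\in U$ satisfies
\[
\wt(x)=O\big(\psi(x;a,b)+\psi(x;a,z_+)+\psi(x;b,z_-)\big).
\]
By symmetry assume $x_\parallel\ge0$. Put $\xi=x_\parallel-R_0$, so that $\xi<\ell_++2\phi|x_\perp|$. If $|x_\perp|\ge R_0$, then $x_\parallel\le2.2|x_\perp|$ and \eqref{eq:far} gives the claim. Otherwise $|x_\perp|<R_0$ and $|x-a|<4R_0$, and it suffices to find an angle of size $\Omega(\phi)$.
\begin{itemize}
\item Suppose $|x_\perp|>\phi\xi/10$, so that $x\neq b$. If $\xi\le0$, the direction from $x$ to $a$ is within $45^\circ$ of the negative axis, while the direction to $b$ is at least $90^\circ$ from it. Hence $\angle axb\ge45^\circ$. If $\xi>0$, then $|x-b|\le11|x_\perp|/\phi$, and \eqref{eq:sine} gives $\sin\angle axb\ge\phi/22$.
\item Suppose $|x_\perp|\le\phi\xi/10$. Then $0\le\xi<2\ell_+$ and $|x_\perp|\le\phi\ell_+/5$. Write $z_+=(R_0-\eta,\zeta)$, where $\eta\ge0$ and $|\zeta|=\phi(\ell_++\eta)$. Then
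\[
|\zeta-x_\perp|\ge\tfrac45\phi(\ell_++\eta)>\tfrac25\phi(\xi+\eta).
\]
So the direction from $x$ to $z_+$ is at least $\arctan(2\phi/5)$ from the negative axis. The direction to $a$ is within $\arctan(\phi/10)$ of it. Hence $\angle axz_+=\Omega(\phi)$.
\end{itemize}

\emph{Case 2: $\delta>\phi R_0$.} Put $\omega=\delta/R_0\le2$ and $R=5\delta/\phi\ge5R_0$. Keep the origin, and tilt the axis to the direction $(1,\omega w/4)$, where $w$ is uniform in the unit ball of $\R^{d-1}$. A point $z\in S$ is within $\delta+R_0\omega/4\le2\delta$ of the new axis, and $|z|\le3R_0\le3\delta/\phi$. So (i) holds for every $w$. We bound $\E_w[\wt(x)]$, still writing $x_\parallel,x_\perp$ for the original coordinates.

First let $|x|\le10R$. Choose $c\in S$ with $|c_\perp|=\delta$. The triangle $abc$ has area $R_0\delta$ and perimeter at most $6R_0$, so it contains a disc of radius $\delta/3$. For any line, this disc has a diameter orthogonal to the line, so some vertex is at distance at least $\delta/3$ from the line. Apply this to a line through $x$ and a vertex other than $x$. All vertices are within $11R$ of $x$, so $x$ sees two of them at an angle with sine at least $\delta/(33R)=\phi/165$. Thus
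\[
\wt(x)\le\phi^2=O\big(\psi(x;a,b)+\psi(x;a,c)+\psi(x;b,c)\big).
\]

Now let $|x|>10R$, and assume $x\in U$ for some $w$. Whenever $x\in U$, its new axial coordinate has absolute value at most $R+2\phi|x|\le0.3|x|$. This implies both $\wt(x)\le\min(\phi^2,2R/|x|)$ and
\begin{equation}\label{eq:tilt}
\big|x_\parallel+\omega\ip{x_\perp}{w}/4\big|\le1.2\,(R+2\phi|x|).
\end{equation}
From \eqref{eq:tilt} we get $|x_\parallel|\le0.36|x|+|x_\perp|/2$. Hence $|x_\perp|\ge0.4|x|$, and \eqref{eq:far} applies. A coordinate of $w$ has density $O(\sqrt d)$, so \eqref{eq:tilt} has probability $O(\sqrt d\,(R/|x|+\phi)/\omega)$. Therefore
\[
\E_w[\wt(x)]=O\left(\frac{\sqrt d\,\phi R}{\omega|x|}\right)=O\left(\frac{\sqrt d\,R_0}{|x|}\right)=O\big(\sqrt d\,\psi(x;a,b)\big).
\]
Summing over the agents and applying Lemma~\ref{lem:angle} shows that (ii) holds for some $w$.
\end{proof}

\section{General limits on compensation}\label{sec:impossible}

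All of our hard datasets are built by letting a small group of agents decide where the median is.

\begin{lemma}[Planting a median]\label{lem:plant}
Let $D_0$ have $n-n_0$ agents, and let $Z\subseteq V$ be a finite set of \emph{targets}. Suppose that $f_{D_0}$ has a subgradient of norm less than $n_0$ at every target. Let $D_z$ be $D_0$ together with $n_0$ agents at $z$. Then $\Opt(D_z)=\{z\}$ for each $z\in Z$.

Suppose also that for every $Y\in V^k$, some $z\in Z$ has $\harm_\alpha(D_z,Y)\ge H$. Then for every $\eps$-DP mechanism $\M$, some $z\in Z$ satisfies
\[
\Pr[\harm_\alpha(D_z,\M(D_z))\ge H]\ge e^{-\eps n_0}/|Z|.
\]
\end{lemma}

\begin{proof}
If $g$ is the given subgradient at $z$, then $f_{D_z}(y)-f_{D_z}(z)\ge(n_0-|g|)|y-z|>0$ for $y\ne z$. For the second claim, fix $z_0\in Z$. The sets $\{Y:\harm_\alpha(D_z,Y)\ge H\}$ cover $V^k$, so one of them has probability at least $1/|Z|$ under $\M(D_{z_0})$. Now apply group privacy.
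\end{proof}

\begin{theorem}[Lower bound in the scarce regime]\label{thm:scarce}
In the scarce regime, let $N\ge25$ and $\alpha\le N^{-3}$. For every $\eps$-DP mechanism $\M$, some dataset $D$ has $\harm_\alpha(D,\M(D))\ge n/5$ with probability at least $e^{-5}/4$.
\end{theorem}

\begin{proof}
Choose $n_0\in[1/\eps,5/\eps]$ so that $n'=(n-n_0)/4$ is an integer. Then $n'\ge n/5$. If $d=k=1$, put $2n'$ agents at each endpoint of $V$ and take the endpoints as targets. Zero is a subgradient at both, and one facility cannot be within $\alpha m$ of both, so Lemma~\ref{lem:plant} applies.

For $d\ge2$, scale $V$ to have radius $N$ and center $0$, and use its first two coordinates. Put $n'$ agents at each of $(\pm1,0)$ and $(0,\pm N)$. The targets are $(\pm1,0)$ and $(0,\pm1/N)$. At each target, the contributions of the two clusters on its own axis can be chosen to cancel. The other two clusters contribute a vector of norm at most $2n'/N<n_0$.

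To avoid harming a whole cluster for each of the four targets, a placement must meet four balls. Two have radius $\alpha m$ and centers $(\pm1,0)$. The other two have radius $N-1/N+\alpha m$ and centers $(0,\pm N)$. Since $\alpha m<1/(2N)$, these balls are pairwise disjoint. Three facilities must miss one, so Lemma~\ref{lem:plant} applies.
\end{proof}

The next bound is a standard packing argument~\cite{HT}. With $\alpha=1/(100k)$, it shows that some agent can always be made to lose $\Omega(m/k)$. So the impossibility for $\fair$ in~\cite{FGTV} survives any fixed number of facilities. What additional facilities can sharply reduce is the number of agents affected.

\begin{theorem}[Lower bound for every number of facilities]\label{thm:packing}
Let $0<\alpha\le1/(100k)$. For every $\eps$-DP mechanism $\M$, some dataset $D$ has
\[
\harm_\alpha(D,\M(D))=\Omega\left(\min\left(n,\frac1\eps\ln\frac1{k\alpha}\right)\right)
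\]
with probability at least $1/2$.
\end{theorem}

\begin{proof}
Take $q=\lfloor1/(3\alpha)\rfloor$ targets spaced $3\alpha m$ apart in the interior of a diameter of $V$. Let $n_0$ be the largest integer of the same parity as $n$ that is at most $\min(n,\eps^{-1}\ln(q/2k))$. Split the other agents equally between the ends of the diameter. By Lemma~\ref{lem:plant}, $\Opt(D_z)=\{z\}$ for each target $z$.

A placement comes within $\alpha m$ of at most $k$ targets. Fix a target $z_0$. For some target $z$, the placement $\M(D_{z_0})$ comes within $\alpha m$ of $z$ with probability at most $k/q$. For $\M(D_z)$ this probability is at most $e^{\eps n_0}k/q\le1/2$. Otherwise all $n_0$ agents at $z$ are harmed.
\end{proof}

\section{Near-optimal mechanism with additional facilities}\label{sec:mechanism}

\subsection{Mechanism construction}

Our mechanism favors placements that remain good when the data change. Scoring by the distance to a dataset on which a property fails is a standard idea, used in propose-test-release~\cite{DL} and related to inverse sensitivity~\cite{AD}.

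Let $G\subseteq V$ be a fixed set of at most $(1+1/\alpha)^d$ points such that every point of $V$ is within $\alpha m$ of $G$. A maximal $\alpha m$-separated set has this property.

\begin{definition}[The mechanism $\Mech_{\alpha,H}$]
Call $Y$ \emph{acceptable} for $D$ if $\harm_\alpha(D,Y)\le H$ and $\swdiff(D,Y)\le\alpha mn$. Let
\[
s(D,Y)=\min\{d_{co}(D,D'):Y\text{ is not acceptable for }D'\},
\]
with $s(D,Y)=n+1$ if there is no such $D'$. The mechanism $\Mech_{\alpha,H}$ outputs $Y\in G^k$ with probability proportional to $\exp(\eps s(D,Y)/2)$.
\end{definition}

\begin{lemma}[Privacy and reduction to geometry]\label{lem:mech}
$\Mech_{\alpha,H}$ is $\eps$-DP. Let $K=\lceil\frac2\eps\ln(|G|^k/\beta)\rceil\le n$, and suppose some $Y^*\in G^k$ is acceptable for every $D'$ with $d_{co}(D,D')\le K$. Then the output on $D$ is acceptable for $D$ with probability at least $1-\beta$.
\end{lemma}

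\begin{proof}
The score has sensitivity $1$ by the triangle inequality. Unacceptable placements have score $0$, while $s(D,Y^*)\ge K$. Their total probability is therefore at most $|G|^ke^{-\eps K/2}\le\beta$.
\end{proof}

\subsection{High probability upper bounds on loss}\label{sec:upper}

It remains to construct $Y^*$. We first allow facilities anywhere in $\R^d$. To control welfare, we make most agents gain a definite amount.

\begin{definition}[Served agents]
Fix $\phi$, a placement $Y$, and a point $z$, and let $\rho=\dist(z,Y)$. An agent at $x$ is \emph{served against $z$} if $\dist(x,Y)\le|x-z|-\phi\rho/3$.
\end{definition}

The following sufficient conditions do not depend on $z$.

\begin{lemma}\label{lem:served}
In the setting of Lemma~\ref{lem:spindle}, suppose that $Y$ contains $y_\pm=(\pm R,0)$. An agent at $x$ is served against every $z\in S$ in each of the following cases:
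\begin{enumerate}
\item[(a)] $x\notin U$.
\item[(b)] $Y$ contains a point $(0,tw)$ with $|w|=1$ and $t\ge R$, and $\ip{x_\perp}{w}\ge4(t+\phi R|x_\perp|/t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
An agent located at a facility is served. For $x\ne y$, Cauchy--Schwarz gives $|x-z|\ge|x-y|+\ip{x-y}{y-z}/|x-y|$. So it suffices to find $y\in Y$ with
\begin{equation}\label{eq:served}
\ip{x-y}{y-z}\ge\phi\rho|x-y|/3.
\end{equation}

For (a), assume by symmetry that $\xi=x_\parallel-R\ge2\phi|x_\perp|$, and take $y=y_+$. Put $\ell=R-z_\parallel$. Then $|z_\perp|\le\phi\ell$, so $\rho\le1.01\ell$. Also $|x-y|\le\xi/\phi$. The left side of \eqref{eq:served} is $\xi\ell-\ip{x_\perp}{z_\perp}\ge\xi\ell/2$, which is enough.

For (b), we may assume $x\in U$. Take $y=(0,tw)$. Using $|z_\parallel|\le R$, $|z_\perp|\le\phi R$, and $|x_\parallel|\le R+2\phi|x_\perp|$, the left side of \eqref{eq:served} is at least
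\[
t\ip{x_\perp}{w}-t^2-R|x_\parallel|-\phi R|x_\perp|-\phi Rt\ \ge\ t\ip{x_\perp}{w}-3t^2-3\phi R|x_\perp|\ \ge\ t^2+\phi R|x_\perp|.
\]
Since $\rho\le2R$ and $|x-y|\le2t+1.2|x_\perp|$, the right side is at most $t^2+\phi R|x_\perp|$.
\end{proof}

\begin{proposition}[One placement for all nearby medians]\label{prop:exist}
Let $0<\phi\le1/10$ in the intermediate regime, and let $\phi=1/10$ in the ample regime. For every $D$ and $K$, there is a set $Y\subseteq\R^d$ of at most $k$ points such that, for each $z\in S$, the number of agents of $D$ not served against $z$ is at most
\[
O(d^{3/2}K\phi^{-2})+n\phi^{3(\gamma(k-2)-1)}\quad\text{(intermediate)},\qquad O(d^{5/2}K)\quad\text{(ample)}.
\]
\end{proposition}

\begin{proof}
If $S$ is a single point, take $Y=S$. Otherwise apply Lemma~\ref{lem:spindle} and open $y_\pm$. By Lemma~\ref{lem:served}, only agents in $U$ remain.

\emph{Ample regime.} If $d=1$, each agent in $U$ has weight $1/100$, so there are $O(K)$ of them. If $d\ge2$, open the $d$ points $(0,dRw)$, where $w$ ranges over the unit vertices of a centered regular simplex in $\R^{d-1}$. Some vertex has $\ip{x_\perp}{w}\ge|x_\perp|/d$. So Lemma~\ref{lem:served}(b) applies unless $|x_\perp|<7d^2R$. The remaining agents have weight $\Omega(d^{-2})$, so there are $O(d^{5/2}K)$ of them.

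\emph{Intermediate regime.} Write $k-2=j_1+\dots+j_q$ with $j_i\in\{2,3\}$ and $\prod_ij_i=\gamma:=\gamma(k-2)$. Note that $j_i\le d-1$. Independently for each $i$, choose a uniformly random subspace $F_i\subseteq\R^{d-1}$ of dimension $j_i-1$. Open the $j_i$ points $(0,t_iw)$, where $w$ ranges over the unit vertices of a centered regular simplex in $F_i$. The radii $t_i\ge R$ are chosen below.

Fix $x\in U$ and put $s=|x_\perp|$, assuming for now that $s>0$. If condition (b) fails for every vertex of the $i$th simplex, the projection of $x_\perp$ onto $F_i$ has norm at most $8(t_i+\phi Rs/t_i)$. The projection of a unit vector onto $F_i$ has norm at most $\eta$ with probability at most $(O(\sqrt d)\,\eta)^{j_i-1}$. So for some $A=\Theta(\sqrt d)$ with $A\ge1$, this failure has probability at most
\[
\pi_i=\min\big(1,\,A(t_i/s+\phi R/t_i)\big)^{j_i-1}.
\]
Now set
\[
\lambda_1=\phi^{-3},\qquad\lambda_{i+1}=\lambda_i^{j_i},\qquad t_i=2A\phi R\lambda_i,\qquad\sigma=\frac{s}{4A^2\phi R}.
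\]
Then $\pi_i\le\max(\lambda_i/\sigma,1/\lambda_i)^{j_i-1}$. If $\sigma\ge\lambda_{i+1}$, then $\sigma\ge\lambda_i^2$, and so $\pi_i\le\lambda_i/\lambda_{i+1}$. If $\lambda_i\le\sigma<\lambda_{i+1}$, then $\pi_i\le\max(\lambda_i/\sigma,\lambda_i/\lambda_{i+1})=\lambda_i/\sigma$. These bounds telescope. Since $\lambda_{q+1}=\lambda_1^\gamma$, all simplices fail with probability at most
\[
\prod_i\pi_i\le\min\left(1,\frac{\lambda_1}{\sigma}\right)+\frac{\lambda_1}{\lambda_{q+1}}\le4A^2\phi^{-2}\,\wt(x)+\phi^{3(\gamma-1)}.
\]
The last bound is trivially valid for $s=0$ as well. Sum over the agents in $U$, apply Lemma~\ref{lem:spindle}(ii), and fix subspaces for which the number of failures is at most its expectation.
\end{proof}

\begin{theorem}[High probability bounds on $\harm$ and $\swdiff$]\label{thm:upper}
There are absolute constants $C,C'$ such that the following holds in the intermediate and ample regimes. Let $\alpha,\beta\in(0,1/2)$, and set
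\[
L=\frac{kd^4}{\eps}\ln\frac1{\alpha\beta},\qquad H=CL\left(\frac nL\right)^\theta.
\]
If $n\ge C'L$, then for every $D\in V^n$, with probability at least $1-\beta$, the output $Y$ of $\Mech_{\alpha,H}$ satisfies both
\[
\harm_\alpha(D,Y)\le H\qquad\text{and}\qquad\swdiff(D,Y)\le\alpha mn.
\]
\end{theorem}

\begin{proof}
Take $K$ as in Lemma~\ref{lem:mech}. Then $d^3K=O(L)$, and $K\le n$ if $C'$ is large. Let $Y^\circ$ be given by Proposition~\ref{prop:exist} with $\phi=\frac1{10}(L/n)^{\theta/2}$. In the intermediate regime we have $\frac32\theta(\gamma(k-2)-1)=1-\theta$. So in both regimes, $O(L(n/L)^\theta)$ agents of $D$ are unserved.

Let $d_{co}(D,D')\le K$ and $z\in\Opt(D')\subseteq S$. Passing to $D'$ adds at most $K$ unserved agents, so for a suitable $C$ there are at most $H$. Each of them loses at most $\rho=\dist(z,Y^\circ)$, by the triangle inequality. Every other agent gains at least $\phi\rho/3$. Because $\theta\le2/5$, a large $C'$ ensures $H\le\phi n/4$. The total loss is then at most
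\[
H\rho-(n-H)\phi\rho/3\le0.
\]

Project the points of $Y^\circ$ onto $V$, which increases no distance to a point of $V$. Then round them to $G$, repeating points if necessary, to obtain $Y^*\in G^k$. Each agent's loss grows by at most $\alpha m$. Hence $Y^*$ is acceptable for every such $D'$, and Lemma~\ref{lem:mech} completes the proof.
\end{proof}

\begin{corollary}[Few facilities suffice in every dimension]
There is $k=O(\log\log n)$, independent of $d$, for which Theorem~\ref{thm:upper} gives $H=O\big(\frac{kd^4}{\eps}\ln\frac1{\alpha\beta}\big)$.
\end{corollary}

\begin{proof}
Take the least $k\ge4$ with $\gamma(k-2)\ge\log_2n$. Then $\theta\le1/\log_2n$, so $(n/L)^\theta\le2$.
\end{proof}

\subsection{Information-theoretic lower bounds on loss}\label{sec:lower}

We now show that the exponent $\theta$ is optimal. In this subsection, hidden constants may depend on $d$ and $k$. We begin with the linear program that produces $\gamma$.

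\begin{lemma}\label{lem:lp}
Let $W_0$, $a_i$, and $g_{li}$ be nonnegative, where $1\le i\le J$ and $1\le l<i$. Define $W_i=W_{i-1}+\sum_{l<i}g_{li}$. Suppose that
\[
g_{li}\le a_i\quad\text{for all }l<i,\qquad a_i+\sum_{j>i}g_{ij}\le W_{i-1}\quad\text{for all }i.
\]
Then $W_J\le\gamma(J)W_0$.
\end{lemma}

\begin{proof}
The increments $\gamma(j+1)-\gamma(j)$ begin $0,1,1,1,2,3$, and from $j=2$ on they triple every three steps. So they are nondecreasing. Put $b_i=\gamma(J-i)$ and $\Delta_i=b_{i-1}-b_i$. Then $\Delta_i$ is nonnegative and nonincreasing in $i$. By telescoping and the two hypotheses,
\begin{align*}
W_J-\gamma(J)W_0&=\sum_i\Big(b_i\sum_{l<i}g_{li}-\Delta_iW_{i-1}\Big)
\le\sum_i\Big(\sum_{l<i}(b_i-\Delta_l)g_{li}-\Delta_ia_i\Big)\\
&\le\sum_ia_i\Big(\sum_{l<i}\max(b_i-\Delta_l,0)-\Delta_i\Big).
\end{align*}
For fixed $i$, the indices $l<i$ with $\Delta_l<b_i$ form an interval $\{i-r,\dots,i-1\}$, possibly with $r=0$. The last bracket therefore equals $(r+1)b_i-b_{i-r-1}$. This is at most $0$, since $\gamma(j+r+1)\ge(r+1)\gamma(j)$.
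\end{proof}

The next lemma says that $J$ facilities on one side of the median leave a large cone of directions open at some scale. Let $B$ be the unit ball of $\R^p$, and normalize volume so that $\vol(B)=1$.

\begin{lemma}[An open cone at some scale]\label{lem:cone}
Let $v_1,\dots,v_J\in\R^p$, and suppose a unit vector $\nu$ satisfies $\ip{\nu}{v_i}\ge1$ for all $i$. Define
\[
Q(\sigma)=\{u\in B:\ip{u}{v_i}\le0\text{ for all $i$ with }|v_i|<\sigma\}.
\]
For every $\lambda\ge1$, there is $\sigma\in[\lambda,\lambda^{\gamma(J)}]$ with $\sigma\,\vol(Q(\sigma))\ge c\lambda$, where $c>0$ depends only on $p$ and $J$.
\end{lemma}

\begin{proof}
Sort the vectors by their lengths $t_i=|v_i|$, and let $J'$ of them be shorter than $\lambda^{\gamma(J)}$. For $0\le i\le J'$, let $Q_i=\{u\in B:\ip{u}{v_l}\le0\text{ for }l\le i\}$ and $P_i=\vol(Q_i)$. If $t_iP_{i-1}>\lambda$ for some $i\le J'$, then $\sigma=t_i$ works. So assume
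\begin{equation}\label{eq:early}
t_i\le\lambda/P_{i-1}\qquad(1\le i\le J').
\end{equation}
For $l\le i$, define the width $w_{li}=\max_{u\in Q_i}\ip{-u}{v_l}$, attained at a point $u_{li}$. It is nonincreasing in $i$. Since $-\nu\in Q_i$, we have $1\le w_{li}\le t_l$. Set
\[
a_i=\ln\frac{2t_i}{w_{ii}}\ge0,\qquad g_{li}=\ln\frac{w_{l,i-1}}{w_{li}}\ge0\quad(l<i).
\]

\emph{Widths.} For $l<i$, the point $\frac12\big(u_{ii}+\frac{w_{ii}}{t_i}u_{l,i-1}\big)$ lies in $Q_{i-1}$. Its inner product with $v_i$ is at most $\frac12(-w_{ii}+w_{ii})=0$, so it lies in $Q_i$. Hence $w_{li}\ge\frac{w_{ii}}{2t_i}w_{l,i-1}$, which says $g_{li}\le a_i$. Also, by telescoping,
\begin{equation}\label{eq:budget}
a_i+\sum_{j=i+1}^{J'}g_{ij}=\ln\frac{2t_i}{w_{iJ'}}\le\ln(2t_i).
\end{equation}

\emph{Volumes.} Consider the origin-symmetric convex bodies
\[
E=\{u\in B:|\ip{u}{v_l}|\le w_{l,i-1}\text{ for }l<i\},\qquad E'=\{u\in B:|\ip{u}{v_l}|\le w_{li}\text{ for }l<i\}.
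\]
We have $Q_{i-1}\subseteq E$. By the Brunn--Minkowski inequality, parallel sections of a symmetric convex body do not grow as they move away from the origin. So narrowing a symmetric slab that contains such a body by some factor reduces its volume by at most that factor. Narrowing one slab at a time gives $\vol(E')\ge P_{i-1}\exp(-\sum_{l<i}g_{li})$.

Let $\bar u=\frac1i\sum_{l\le i}u_{li}\in Q_i$, so that $\ip{\bar u}{v_l}\le-w_{li}/i$ for all $l\le i$. If $u\in E'$ and $\ip{u}{v_i}\le0$, then $\frac12(\bar u+u/i)\in Q_i$. Such $u$ make up half of $E'$. With $\kappa=\frac12(2J)^{-p}$, we conclude that
\begin{equation}\label{eq:volume}
P_i\ge\kappa P_{i-1}\exp\Big(-\sum_{l<i}g_{li}\Big).
\end{equation}

\emph{Conclusion.} Set $W_0=\ln(2\lambda/\kappa^J)$ and define $W_i$ as in Lemma~\ref{lem:lp}. Iterating \eqref{eq:volume} gives $W_i\ge\ln(2\lambda/P_i)$. Together with \eqref{eq:early} and \eqref{eq:budget}, this verifies the remaining hypothesis of Lemma~\ref{lem:lp}. Hence $\ln(2\lambda/P_{J'})\le W_{J'}\le\gamma(J)W_0$. So $P_{J'}\ge c\lambda^{1-\gamma(J)}$, and $\sigma=\lambda^{\gamma(J)}$ works.
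\end{proof}

To turn volumes into numbers of agents, we use a special case of the relative approximation theorem for ranges of bounded VC dimension.

\begin{theorem}[\cite{LLS,HS}]\label{thm:sample}
For all $p$ and $k$ there is a constant $C$ with the following property. Let $\mu$ be a distribution on $\R^p$, let $0<P<1/2$, and draw $n_1\ge CP^{-1}\ln(1/P)$ independent samples. With probability at least $2/3$, every intersection of at most $k$ halfspaces with $\mu$-measure at least $P$ contains at least $Pn_1/2$ samples.
\end{theorem}

\begin{theorem}[Lower bound in the intermediate regime]\label{thm:lower}
Fix $4\le k\le d+1$. Let $N$ be sufficiently large and $\alpha\le N^{-3}$. For every $\eps$-DP mechanism $\M$, some dataset $D$ has
\[
\harm_\alpha(D,\M(D))=\Omega\left(\frac{N^\theta}{\eps\ln N}\right)
\]
with probability $\Omega(1)$.
\end{theorem}

\begin{proof}
Set
\[
p=d-1,\qquad J=k-2\le p,\qquad h=N^\theta,\qquad\phi=h^{-1/2},\qquad M=\lceil h/\eps\rceil,\qquad\Lambda=N\ln N.
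\]
Scale $V$ to have radius $\Lambda$ and center $0$. Let $\zeta_1,\dots,\zeta_{2p}$ be the signed coordinate vectors of $\R^p$, and fix distinct $\tau_1,\dots,\tau_{2p}\in[-\frac12,\frac12]$. The targets are
\[
a=(-1,0),\qquad b=(1,0),\qquad z_j=(\tau_j,\phi\zeta_j)\quad(1\le j\le2p).
\]
We build $D_0$ from clusters near the axis and a cloud in the hyperplane $x_\parallel=0$. Each part will have a subgradient of norm $O(1/\eps)$ at every target.

\emph{Step 1: the clusters.} Put $M$ agents at each of $a$ and $b$, and $2pM$ agents at $(-2,0)$. For $1\le l\le2p$, put $M$ agents at $(1+l,\phi w_l)$, where the vectors $w_l\in\R^p$ solve
\begin{equation}\label{eq:cauchy}
\sum_{l}\frac{w_l}{1+l-\tau_j}=\left(\frac1{1+\tau_j}+\frac1{1-\tau_j}+\frac{2p}{2+\tau_j}+\sum_l\frac1{1+l-\tau_j}\right)\zeta_j\qquad(1\le j\le2p).
\end{equation}
The coefficient matrix is a Cauchy matrix and hence invertible. The solution does not depend on $N$ or $\eps$, so $|w_l|=O(1)$.

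At a target $(\tau,\phi\zeta)$, a cluster agent at $(\xi,\phi w)$ with $|\tau-\xi|\ge\frac12$ contributes
\[
\left(\mathrm{sgn}(\tau-\xi),\ \frac{\phi(\zeta-w)}{|\tau-\xi|}\right)+O(\phi^2).
\]
At $z_j$, the leading axial terms cancel because $(2p+1)M$ agents lie on each side. The leading transverse terms cancel by \eqref{eq:cauchy}. What remains has norm $O(M\phi^2)=O(1/\eps)$. At $a$ or $b$, the other clusters contribute $M(\pm1,O(\phi))+O(M\phi^2)$, which has norm at most $M+O(M\phi^2)$. The $M$ agents at the target itself can cancel all but $O(1/\eps)$ of this.

\emph{Step 2: the cloud.} Let $\mu$ be the distribution on the hyperplane $x_\parallel=0$ with uniform direction and with norm uniform in $[0,\Lambda]$. Its density is $\Theta(\Lambda^{-1}|x|^{1-p})$ on its support. The cloud consists of $n_1\in[n/4,n/2]$ independent samples from $\mu$, together with their negatives.

All targets have norm at most $1$, so the contribution of an agent at $x$ is within $2/|x|$ of $-x/|x|$. A pair $\pm x$ therefore contributes a vector of norm at most $\min(2,4/|x|)$. The sum of these bounds has expectation $O(n\ln\Lambda/\Lambda)=O(1/\eps)$. By Markov's inequality, it is $O(1/\eps)$ with probability at least $2/3$.

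Let $P=c_0h/\Lambda$, where $c_0>0$ is the constant from Step 3, which depends only on $d$ and $k$. We have $n_1P=\Omega(h/\ln N)$ and $\ln(1/P)=O(\ln N)$, so Theorem~\ref{thm:sample} applies for large $N$. Fix a cloud for which both its conclusion and the Markov bound hold.

The constants in these subgradient bounds do not depend on $n_1$. We may thus choose $n_0=O(1/\eps)$ larger than the sum of the two bounds, with parity such that $n=n_0+(4p+2)M+2n_1$ for an integer $n_1$. Since $h\le N^{2/5}$, this $n_1$ lies in $[n/4,n/2]$ for large $N$. By Lemma~\ref{lem:plant}, it remains to show that every placement $Y$ harms $\Omega(h/(\eps\ln N))$ agents of $D_z$ for some target $z$.

\emph{Step 3: every placement fails on some target.} If no facility is within $\alpha m$ of $a$, then $M$ agents of $D_a$ are harmed. The same holds for $b$. So assume that two \emph{tip} facilities are within $\alpha m$ of $a$ and $b$, and call the other $J$ facilities \emph{free}.

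Since $J\le p$, some unit vector $\nu\in\R^p$ has $\ip{\nu}{y_\perp}\ge0$ for all free facilities $y$. Indeed, take $\nu$ orthogonal to all but one of these vectors and choose its sign. Put $r=\phi/(2\sqrt p)$. Some target $z=z_j$ has $\ip{\nu}{z_\perp}\le-2r$. Associate with each facility $y$ the vector
\[
v=(y_\perp-z_\perp)/r.
\]
For large $N$ we have $\alpha m\le r$. So all $k$ vectors satisfy $\ip{\nu}{v}\ge1$, and those of the tip facilities satisfy $|v|\le A-1$, where $A=2\sqrt p+2$.

Apply Lemma~\ref{lem:cone} to the free facilities with $\lambda=\phi^{-3}$. Since $\phi^{1-3\gamma(J)}=N$, the resulting $\sigma$ satisfies
\[
r\sigma=\Omega(h),\qquad r\sigma\le N,\qquad r\sigma\,\vol(Q(\sigma))=\Omega(h).
\]
Put $s=r\sigma/(4(A+1))$ and
\[
X=\{(0,\ z_\perp+s(u-A\nu)):u\in Q(\sigma)\}.
\]
Points of $X$ have norm $O(s)$, and their norm is at most $1+N/4\le\Lambda$. The density of $\mu$ therefore gives
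\[
\mu(X)=\Omega\big(s\,\vol(Q(\sigma))/\Lambda\big)\ge c_0h/\Lambda
\]
for a constant $c_0>0$.

Let $x\in X$ and $y\in Y$. Since $x_\parallel=0$ and $|z_\parallel|\le\frac12$,
\begin{equation}\label{eq:margin}
|x-y|^2-|x-z|^2\ge r^2|v|^2-2sr\ip{u-A\nu}{v}-\tfrac14.
\end{equation}
If $y$ is a tip facility, or a free facility with $|v|<\sigma$, then $\ip{u-A\nu}{v}\le-1$. The right side of \eqref{eq:margin} is then at least $2sr-\frac14$, and $sr=\Omega(\sqrt h)$. If $y$ is free and $|v|\ge\sigma$, then $2sr(A+1)|v|\le r^2|v|^2/2$. The right side is then at least $(r\sigma)^2/2-\frac14$. In both cases it is at least $1$ for large $N$.

Thus $X$ lies in the set
\[
\Pi=\{x:x_\parallel=0\text{ and }|x-y|^2-|x-z|^2\ge1\text{ for all }y\in Y\},
\]
which is an intersection of at most $k$ halfspaces of the hyperplane. By the choice of the cloud, $\Pi$ contains at least $Pn_1/2=\Omega(h/(\eps\ln N))$ agents. All distances in $V$ are at most $m=2\Lambda$, so each of these agents loses at least $1/(2m)$. This exceeds $\alpha m$ for large $N$, so they are all harmed in $D_z$.
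\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bounds follow from Theorems~\ref{thm:scarce}, \ref{thm:lower}, and~\ref{thm:packing}, each of which holds with constant probability. The upper bound in the scarce regime is trivial. In the other regimes, apply Theorem~\ref{thm:upper} with $\beta=1/N$. Then $L=\Theta(\ln N/\eps)$, and the failure event adds at most $\beta n=1/\eps$ to the expectation.
\end{proof}

\section{Discussion}

Additional facilities offer a response to the impossibility result of~\cite{FGTV} that makes no assumption about the population. They cannot protect every agent, but they can confine the cost of privacy to a vanishing fraction of agents while preserving total welfare. In the plane the transition is abrupt: three facilities harm $\Theta(n)$ agents in the worst case, and four harm $\Theta(\ln N/\eps)$. In higher dimensions the same transition passes through the exponents of Table~\ref{tab:main}. Theorems~\ref{thm:scarce} and~\ref{thm:lower} also hold, with smaller constant probability, for $(\eps,\delta)$-DP when $\delta$ is a sufficiently small multiple of $\eps$. The reason is that group privacy in Lemma~\ref{lem:plant} then loses only an additive $n_0\delta$.

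Several questions remain. Our mechanism is information-theoretic, and we do not give an efficient implementation. A factor of less than $\ln^2N$ separates the bounds in the intermediate regime, and we have not optimized the dependence on $d$. Our lower bounds in the scarce and intermediate regimes count losses that are polynomially small relative to the diameter, so the picture may change for tolerances much larger than $N^{-3}$. Finally, one could ask how many additional facilities are needed when the non-private benchmark itself has several.

\end{document}
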